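# How many actions make a group environment learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent that learns a finite group by taking actions (generators) and recognizing states it has visited before. Bartók, Szepesvári and Zilles showed that a class of such environments can be hard with one set of actions and easy with another. We ask how much the best choice of actions can achieve. Only steps in the environment are counted, not computation.

For every $\delta\in(0,1/2)$ there is an $\varepsilon>0$ such that, for large $n$ and $2\le d\le n$, learning the $d$-generated groups of order at most $2^n$ takes more than $2^{(1/2-\delta)n}$ steps under *every* choice of at most $\varepsilon dn$ actions per group. The number of actions is optimal up to a factor depending on $\delta$, since $O(dn/\delta)$ suitable actions reduce the cost to $O(2^{\delta n})$. For split extensions of Abelian groups of exponent dividing 8 by a cyclic group of order 4, we show that $\Theta(\log^2|G|/\log\log|G|)$ actions are necessary and sufficient for efficient learning. For the class of all finite groups, we place this number between $(1/8-o(1))\log^2|G|$ and $O(\log^3|G|/\log\log|G|)$.

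*Key words:* learning theory, active learning, finite groups, lower bounds, teaching

## 1 Introduction

Suppose an agent is placed in an unknown environment whose states are the elements of a finite group $G$. Each action multiplies the current state by a generator, and the agent senses only the name of the new state. It has to find out which action sequences have the same effect. Bartók, Szepesvári and Zilles [3] introduced this problem. They call the agent efficient if its number of steps is polynomial in $\log|G|$ and the sum of the orders of the actions.

Their results give the impression that, for finite groups, the difficulty lies in badly chosen actions. Their proof that finite groups are not efficiently learnable uses dihedral groups generated by two reflections [3, Theorem 17]. The same groups become efficiently learnable from a reflection and a rotation. Finite Abelian groups are efficiently learnable from a basis, and symmetric groups from the moves of certain puzzles.

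How far can such positive results be extended? Imagine a designer who knows both the target group and the learning algorithm, and who selects the actions so as to help the agent. The designer may even use the actions to encode a message. We restrict only their number. Writing $n$ for $\log_2|G|$, we obtain the following results.

First, some classes are hard under every choice of few actions. With at most $\varepsilon(\delta)dn$ actions, learning $d$-generated groups ($2\le d\le n$) takes $|G|^{1/2-\delta}$ steps in the worst case (Theorem 9). In particular, there is a class of 2-generated groups that no bounded number of actions makes efficiently learnable. The hard groups have small exponent, short presentations, and linear representations of logarithmic dimension.

Second, $dn$ is the right threshold: $O(dn/\delta)$ suitable actions allow learning in $O(|G|^\delta)$ steps (Corollary 14). For the class of all finite groups, the optimal worst-case cost is $|G|^{1/2+o(1)}$ for every budget between $23n$ and $o(n^2)$ actions. It remains a positive power of $|G|$ with $\kappa n^2$ actions, for every $\kappa<1/8$ (Theorem 11, Proposition 15).

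Third, extending an Abelian group by a single element of order 4 already has a large effect. Finite Abelian groups are efficiently learnable from at most $n$ actions [3, Theorem 22]. For the groups $B\rtimes C_4$, with $B$ Abelian of exponent dividing 8, the number required is $\Theta(n^2/\log n)$ (Theorem 16).

The closest lower bounds outside [3] concern black-box groups, introduced by Babai and Szemerédi [2]. They include Shoup's bound for discrete logarithms [13] and the bounds of Le Gall and Yoshida [10] and Bshouty [6] for testing and identifying Abelian groups. There the algorithm receives random or adversarial elements of an Abelian group, so these bounds do not apply to a designer who may supply a basis. Wilson [14] constructs non-isomorphic groups that share many invariants, but these groups have a fast isomorphism test. Balister, Illingworth, Scott and Tamitegama [4] reconstruct a whole labelled multiplication table, which takes about $|G|$ queries. We know of no earlier result that excludes efficient learning of a class of finite groups under every choice of few generators.

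Our hard groups are variants of those used by Higman [9] to count $p$-groups; for the $d$-generated counting problem see Mann [12] and Lubotzky [11]. Our lower bounds describe a group by a short record of the agent's run, in the spirit of the compression arguments of Gennaro and Trevisan [7]. The record consists of the mistakes of the closure algorithm, cf. Helmbold, Sloan and Warmuth [8]. The additional task here is to bound how much the choice of generators can reveal.

Section 2 collects notation and known facts, and Section 3 defines the model. Sections 4 and 5 contain the general negative and positive results. Section 6 treats extensions of Abelian groups.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2, $\lambda$ for the neutral element, $C_m$ for the cyclic group of order $m$, and $d(G)$ for the least number of generators of $G$. A group is *$d$-generated* if $d(G)\le d$. Groups are counted up to isomorphism, and asymptotic bounds may fail for finitely many groups. We use the standard fact that $\mathbb F_q^u$ has at least $q^{t(u-t)}$ subspaces of codimension $t$.

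The following two results are needed only for upper bounds. The first depends on the classification of finite simple groups.

**Theorem 1 (Lubotzky [11])** *There is a constant $c$ such that the number of $d$-generated groups of order $N$ is at most $N^{cd\log N}$.*

**Theorem 2 (Ben-Or, Coppersmith, Luby and Rubinfeld [5]; see [4, Theorem 4])** *Let $f:G_1\to G_2$ be a map between finite groups with $f(xy)=f(x)f(y)$ for more than $7/9$ of all pairs $(x,y)$. Then there is a homomorphism $\varphi:G_1\to G_2$ such that, for each $a\in G_1$, the equation $\varphi(a)=f(ax)f(x)^{-1}$ holds for more than $2/3$ of all $x$.*

For a sequence $g=(g_1,\dots,g_m)$ and $y\in\{0,1\}^m$, call $g^y=g_1^{y_1}\cdots g_m^{y_m}$ a *subproduct* of $g$. The next lemma is well known, cf. [1, 2].

**Lemma 3** *Let $G$ be a group of order $N\ge3$.*

1. *There is a sequence of length $m(G)=\lceil\log(N\ln N)\rceil$ whose subproducts cover $G$.*
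2. *If $\ell\le\frac12\log N$, there is a sequence of length $\ell$ with $2^\ell$ distinct subproducts.*

*Proof* Appending an element $a$ changes the set $C$ of subproducts to $C\cup Ca$. For uniformly random $a$, the expected uncovered fraction of $G$ is the square of the previous one. Thus $m=m(G)$ suitable elements leave a fraction of at most $(1-1/N)^{2^m}<1/N$ uncovered. For the second assertion, choose $a\notin C^{-1}C$ each time. This is possible because $|C|^2\le4^{\ell-1}<N$. □

## 3 A model of learning with chosen actions

### 3.1 Selections of actions

We recall the model of [3]. Let $A$ generate a finite group $G$. In each step, a learning algorithm picks an action $a\in A$, moves from its state $s$ to $sa$, and receives the name of that state. It may then conjecture a decision procedure for the *word problem*: which words in $A^*$ have product $\lambda$? Actions and states have arbitrary distinct names, and the algorithm must succeed for all namings. It can *test* a word from any state, by executing the word and comparing the first and last state names.

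The algorithm *learns $G$ from $A$ within $T$ steps* if it gives a correct conjecture after $T$ steps and after every later step. Learning is *finite* if no wrong conjecture is ever made. It is *efficient* on a class if $T$ is bounded by a fixed polynomial in $\log|G|+\sum_{a\in A}\sigma(a)$, where $\sigma(a)$ is the order of $a$.

**Definition 4 (Selection)** A *selection* for a class $\mathcal G$ of finite groups assigns a generating set $A_G$ to each $G\in\mathcal G$. An algorithm *learns the selection* if it learns each $G\in\mathcal G$ from $A_G$.

Our negative results hold for a weaker notion of success.

**Definition 5 (Identification)** Let $L$ be a deterministic strategy, not necessarily computable. Run $L$ for $T$ steps on a tuple $(g_1,\dots,g_j)$ of actions, where $g_i$ is named $i$ and states are numbered in order of first visit. The number $j$ and the sequence of state names form the *transcript*. We say that $L$ *$(k,T)$-identifies* $G$ if its conjecture after $T$ steps is correct for some generating tuple of $G$ of length at most $k$.

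If $L$ learns $G$ from at most $k$ actions within $T$ steps, then it $(k,T)$-identifies $G$. The transcript determines the conjecture. A correct conjecture determines $G$, since two words $w,w'$ have the same product exactly when some word $w''$ makes both $ww''$ and $w'w''$ trivial. Hence *the number of groups identified is at most the number of transcripts*.

Suppose every strategy identifies at most a fraction $p$ of some family. By averaging over random coins, every randomized learner is then correct after $T$ steps with probability at most $p$ on some member, for every selection with at most $k$ actions.

### 3.2 What an agent can observe

The following lemma bounds the number of transcripts by the number of times the agent can find a new relation.

**Lemma 6** *Let $\Phi$ be a group and $\gamma_1,\dots,\gamma_j\in\Phi$. Let $\mathcal N$ be a finite nonempty family of normal subgroups of $\Phi$, closed under intersection, in which every chain has at most $h$ strict inclusions. As $R$ ranges over $\mathcal N$, a fixed strategy produces at most $(T+1)^{2h}$ transcripts of $T$ steps on the tuples $(\gamma_1R,\dots,\gamma_jR)$.*

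*Proof* Fix $R$, and let $w_s\in\Phi$ be the product of the $\gamma_i$ chosen in the first $s$ steps. Go through the pairs $0\le s'<s\le T$, ordered first by $s$ and then by $s'$. Maintain a member $X$ of $\mathcal N$, initially the smallest one. If $w_{s'}^{-1}w_s\in R\setminus X$, *record* the pair, and replace $X$ by the smallest member of $\mathcal N$ containing $X$ and this element. Always $X\subseteq R$, and at most $h$ pairs are recorded.

The recorded pairs determine the transcript. Indeed, suppose we know the current $X$ and the outcomes of all comparisons before $(s',s)$. Then we know the first $s$ actions, and hence $w_{s'}^{-1}w_s$. The states at times $s'$ and $s$ coincide exactly when this element lies in $X$ or the pair is recorded. So we obtain the next outcome and can update $X$.

The number of possible records is at most $\left(\binom{T+1}2+1\right)^h\le(T+1)^{2h}$. □

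### 3.3 Agents that know the roles of their actions

For positive results it is convenient to give the agent an ordered list of actions, with repetitions allowed. The model provides only an unordered set. We show that additional actions can supply the order.

**Lemma 7** *Suppose all but finitely many $G\in\mathcal G$ have been assigned a list $(g_1,\dots,g_k)$, with $k=k(G)=O(\log^3|G|)$, such that every element of $G$ is a product of at most $k$ entries. Suppose an algorithm $M$ has the following properties.*

1. *Given any list of $k$ actions in any finite group, $M$ halts after at most $T(k)$ steps.*
2. *Given the list assigned to $G$, it outputs a multiplication table of $G$ with this list marked in it.*

*Then there is a selection, with $|A_G|=11k+2$ for all but finitely many $G$, that is finitely learnable within $O(k^5T(k)+k^6)$ steps.*

*Proof* Extend the list to length $2k$ so that exactly $k$ distinct elements occur in it. Take variables $t_1,\dots,t_4,x_1,\dots,x_{2k}$, and consider the following $12k+2$ *expressions*:

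- the variables and the constants $g_1,\dots,g_{2k}$;
- $(x_it_lx_{i+1})^{-1}$ for $i<2k$ and $l\in\{1,2\}$;
- $(x_it_lg_i)^{-1}$ for $i\le2k$ and $l\in\{3,4\}$.

Call an assignment of elements of $G$ to the variables *generic* if it violates every equation $e_1=e_2$ or $e_1e_2e_3e_4=\lambda$ between expressions in which some variable occurs exactly once. A random assignment satisfies each such equation with probability $1/|G|$. So a generic assignment exists if $|G|>2(12k+2)^4$.

Let $A_G$ be the set of values of the expressions under a generic assignment. Two expressions that are not both constants involve different sets of variables, and so have different values. Thus $|A_G|=11k+2$. We make all choices lexicographically first in a canonical copy of the marked table, so that they can be computed from the output of $M$. For the finitely many remaining groups, put $A_G=G$.

Let $A^\circ=A_G\setminus\{t_1,\dots,t_4\}$. For $l\in\{1,3\}$, define
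$$S_l(x)=\{a\in A^\circ:\ xt_lac=xt_{l+1}ac'=\lambda\text{ for some }c,c'\in A^\circ\}.$$

*Claim 1.* $S_3(x_i)=\{g_i\}$, and $S_1(x_i)$ consists of the neighbours of $x_i$ in the sequence $x_1,\dots,x_{2k}$, including $x_{i+1}$ if $i<2k$, but possibly omitting $x_{i-1}$.

*Proof of Claim 1.* By construction $g_i\in S_3(x_i)$ and $x_{i+1}\in S_1(x_i)$. Let $a\in S_l(x_i)$. An expression for $a$ omits one of $t_l,t_{l+1}$; call it $t$. In the corresponding equation $x_itac=\lambda$, genericity forces $t$ to occur in $c$. Hence $c=(x_jtb)^{-1}$, where $b=x_{j+1}$ if $l=1$ and $b=g_j$ if $l=3$. Any $t$-variable in $a$ would occur exactly once, so $a$ is an $x$-variable or a constant.

If $l=1$, both $x_j$ and $x_{j+1}$ must occur a second time, which gives $\{x_i,a\}=\{x_j,x_{j+1}\}$. If $l=3$ and $j\ne i$, one of $x_i,x_j$ occurs exactly once. Therefore $j=i$, and the equation gives $a=g_i$. □ *Claim 1.*

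The learner computes $k$ from the number of actions and tests all words of length 4. It then tries each of the $O(k^5)$ guesses for $(t_1,\dots,t_4,x_1)$. For the correct guess, Claim 1 identifies all $x_i$ and $g_i$ in turn. Every other action is then identified as the unique $c$ completing its defining relation of length 4.

For each guess for which this decoding succeeds, the learner runs $M$ on the decoded list and recomputes the generic assignment. If the result is consistent, this gives a *candidate*, that is, a finite group and a map from the action names to it. The learner adds as candidates the finitely many exceptional groups, with all bijective namings. With $D$ the number of actions, it keeps only those candidates in which every element is a product of at most $D$ actions. There are $O(k^5)$ candidates, and the true environment is among them.

*Claim 2.* Two candidates whose word problems agree on words of length at most $2D+1$ have the same word problem.

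*Proof of Claim 2.* Let $\pi_1,\pi_2$ evaluate words in the two candidates. For each element $g$ of the first, choose a word $w_g$ of length at most $D$ with $\pi_1(w_g)=g$, taking $w_\lambda$ empty. Let $a$ be an action and $g'=g\pi_1(a)$. The words $w_gaw_{g'^{-1}}$ and $w_{g'}w_{g'^{-1}}$ are trivial under $\pi_1$, and hence under $\pi_2$. Thus $\pi_2(w_ga)=\pi_2(w_{g'})$. Induction gives $\pi_2(w)=\pi_2(w_{\pi_1(w)})$ for all $w$. So $\pi_1(w)=\lambda$ implies $\pi_2(w)=\lambda$, and the converse is symmetric. □ *Claim 2.*

While two candidates disagree on such a word, the learner tests it and discards the wrong one. This takes $O(k^6)$ steps in total. It then outputs the word problem of any remaining candidate. □

## 4 Negative results for every choice of actions

### 4.1 A family of group extensions

We need groups that have few generators but many independent unknown relations, each of them hard to find. We obtain them from groups of class two with a cyclic symmetry. The symmetry reduces the number of generators, and we let it act on the relations by scalars.

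Fix integers $e,f\ge1$ and an odd positive multiple $m$ of $2^f-1$. Let $K=\mathbb F_{2^f}$, and let $\zeta$ generate $K^*$, so that $\zeta^m=1$. Put
$$\Omega=\mathbb Z_m\times\{1,\dots,e\},\qquad r=me,\qquad u=e(r-1)/2.$$
The group $\mathbb Z_m$ acts on $\Omega$ by translation in the first coordinate. Since $m$ is odd, it acts freely on the two-element subsets of $\Omega$, with $u$ orbits. Choose an ordered pair $(\omega_i,\omega_i')$ representing the $i$th orbit.

Let $V$ be the $\mathbb F_2$-space with basis $\Omega$, and let $Z$ be the $K$-space with basis $\eta_1,\dots,\eta_u$. Define an $\mathbb F_2$-bilinear map $b:V\times V\to Z$ by
$$b(\omega_i+s,\ \omega_i'+s)=\zeta^s\eta_i\qquad(s\in\mathbb Z_m),$$
and by $b=0$ on all other ordered pairs of basis vectors. Then $P=V\times Z$ is a group under
$$(x,z)(x',z')=(x+x',\ z+z'+b(x,x')).$$
It has nilpotency class at most two and exponent dividing 4, and $Z$ is central in it. Translating $\Omega$ by 1 while multiplying $Z$ by $\zeta$ is an automorphism $c$ of $P$, of order $m$. Define
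$$F=P\rtimes\langle c\rangle.$$

The exponent of $F$ divides $4m$, and every $K$-subspace of $Z$ is normal in $F$. Moreover, $F$ is generated by $c$ and $e$ elements $(\omega,0)$, one for each orbit in $\Omega$. Indeed, conjugation by $c$ gives all elements $(\omega,0)$. Their commutators include all $\zeta^s\eta_i$, which generate $Z$ additively.

For $0\le t\le u$, let $\mathcal H(e,f,m,t)$ be the family of groups $F/R$, where $R$ is a $K$-subspace of $Z$ of codimension $t$. Write
$$v=u-t,\qquad Q=|F:Z|=m2^r,\qquad N=Q\,2^{ft}.$$
All members of the family have order $N$.

**Proposition 8** *Any strategy $(k,T)$-identifies at most a fraction $2^E$ of $\mathcal H(e,f,m,t)$, where*
$$E=1+k\log Q+2(k+v)\log(T+1)+(e+1)\log N-ftv.$$

*Proof* There are at least $2^{ftv}$ subspaces $R$. If $F/R\cong G$, then $R$ is the kernel of one of the at most $N^{e+1}$ homomorphisms from $F$ to $G$. So the family has at least $2^{ftv}/N^{e+1}$ members.

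We now count transcripts on tuples of length $j$. Fix a transversal $S$ of $Z$ in $F$. Every tuple in any of the groups $F/R$ has the form
$$(z_1s_1R,\dots,z_js_jR),\qquad z_i\in Z,\ s_i\in S.$$
Fix one of the $Q^j$ choices of $(s_1,\dots,s_j)$. We treat the remaining freedom in the actions as $j$ further unknown relations.

Let $\Phi=K^j\rtimes F$, where $P$ acts trivially on $K^j$ and $c$ acts by $\zeta$. Put $\gamma_i=y_is_i$, where $y_i$ is the $i$th unit vector. Neither $\Phi$ nor the $\gamma_i$ depend on $R$ or on the $z_i$.

Given $R$ and the $z_i$, let $\mu:K^j\to Z$ be the $K$-linear map with $\mu(y_i)=z_i$. It commutes with the action of $F$. Therefore $yg\mapsto\mu(y)gR$, for $y\in K^j$ and $g\in F$, is a homomorphism from $\Phi$ onto $F/R$. It sends $\gamma_i$ to the $i$th action. Its kernel is
$$\{(y,z)\in K^j\times Z:\ \mu(y)+z\in R\},$$
a $K$-subspace of dimension $j+v$.

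The $K$-subspaces of $K^j\times Z$ of dimension at most $j+v$ are normal in $\Phi$ and satisfy the assumptions of Lemma 6 with $h=j+v$. The total number of transcripts is therefore at most
$$\sum_{j\le k}Q^j(T+1)^{2(j+v)}\le2Q^k(T+1)^{2(k+v)}.$$
Dividing by the size of the family proves the assertion. □

### 4.2 Learning groups with few generators

The following theorem says that almost all members of a suitable family have no helpful generating set of small size.

**Theorem 9** *For every $\delta\in(0,1/2)$ there are $\varepsilon>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $2\le d\le n$, there is a nonempty family $\mathcal H$ of $d$-generated groups such that:*

1. *all groups in $\mathcal H$ have exponent at most $n$ and the same order $N$, where $n-\lceil50/\delta\rceil<\log N\le n$;*
2. *for $k\le\varepsilon dn$ and $T\le2^{(1/2-\delta)n}$, any strategy $(k,T)$-identifies at most a fraction $2^{-\varepsilon dn^2}$ of $\mathcal H$.*

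*Proof* Put
$$f=\lceil50/\delta\rceil,\qquad m_0=2^f-1,\qquad\alpha=\frac{\delta}{8m_0},\qquad\varepsilon=\frac{\alpha\delta^2}{200}.$$
All estimates below hold once $n$ is large in terms of $\delta$.

Let $e=\min\{d-1,\lfloor\delta n/(4m_0)\rfloor\}$. Then $e\ge1$, and $e\ge\alpha d$ because $d\le n$. Let $m$ be the largest odd multiple of $m_0$ with $me\le\delta n/4$. Since $3m$ is also an odd multiple of $m_0$,
$$\delta n/12<r\le\delta n/4,\qquad\text{and hence}\qquad u\ge e\delta n/25.$$
Let $t=\lfloor(n-\log Q)/f\rfloor$. Then $t\le\delta n/50\le u/2$. Using $\log Q\le\delta n/4+\log n$, we obtain
$$v\ge e\delta n/50,\qquad ft\ge(1-\delta/2)n.$$
Take $\mathcal H=\mathcal H(e,f,m,t)$. Its members are $d$-generated because $e+1\le d$. Assertion 1 follows from $4m\le n$ and the choice of $t$.

For Assertion 2, note that
$$k\le\delta^2en/200\le\delta v/4,\qquad(e+1)\log N\le2en\le100v/\delta.$$
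Moreover $2\log(T+1)\le(1-2\delta)n+2$, so that $\log Q+2\log(T+1)\le n$. The exponent in Proposition 8 thus satisfies
$$E\le1+\frac{\delta nv}4+v\left(2-\frac{3\delta n}2\right)+\frac{100v}\delta\le-\delta nv\le-\varepsilon dn^2.\qquad\square$$

**Remark 10** The efficiency bound of [3] is motivated by linear representations of low dimension, and [3, footnote 12] suggests allowing a dependence on the length of a short presentation. The groups of Theorem 9 are small in both respects.

The group $F/R$ acts faithfully by affine maps on $V\times Z/R$, with $P/R$ acting by left multiplication and $c$ as an automorphism. It therefore has a faithful representation over $\mathbb F_2$ of dimension at most $n+1$.

For a presentation, take $c$, the elements $(\omega,0)$, and an $\mathbb F_2$-basis of $Z/R$ chosen among their commutators. These $O(n)$ elements have $O(n^2)$ defining power and conjugation relations of length $O(n)$. Each element is a word of length $O(n)$ in the $e+1$ generators above. This gives a presentation of length $O(n^4)$ on those generators.

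### 4.3 Learning groups of class two

Without a bound on the number of generators, the symmetry $c$ is unnecessary and we obtain explicit constants.

**Theorem 11** *Let $0<\kappa<1/8$, put $\rho=\kappa^{1/3}$, and let*
$$0<\tau<\tau(\kappa):=\frac{(1-2\rho)(1+\rho)}{2(1+2\rho)}.$$
*For all large $n$ there is a nonempty family of groups of order $2^n$, nilpotency class at most two, and exponent dividing 4, of which any strategy $(k,T)$-identifies at most a fraction $2^{-\Omega(n^3)}$ whenever $k\le\kappa n^2$ and $T\le2^{\tau n}$.*

*Proof* Take $f=m=1$, $e=r=\lfloor\rho n\rfloor$ and $t=n-r$. Then $F=P$, $N=2^n$ and $v=\rho^2n^2/2+O(n)$. Proposition 8 gives
$$E\le\left(\rho^4+(2\rho^3+\rho^2)\tau-\tfrac12(1-\rho)\rho^2\right)n^3+O(n^2).$$
The coefficient of $n^3$ equals $\rho^2(1+2\rho)(\tau-\tau(\kappa))$, which is negative. □

Note that $\tau(\kappa)\to1/2$ as $\kappa\to0$. The two theorems extend the negative part of [3, Theorem 17] from some choice of actions to every sufficiently small choice.

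**Corollary 12**

1. *There is an $\varepsilon>0$ such that no selection for the finite 2-generated groups with $|A_G|\le\varepsilon\log|G|$ for all large $G$ is efficiently learnable.*
2. *If $\kappa<1/8$, no selection for all finite groups with $|A_G|\le\kappa\log^2|G|$ for all large $G$ is efficiently learnable.*

*Proof* Use Theorem 9 with $\delta=1/4$, and Theorem 11. In both families all elements have order at most $n$. An efficient learner would therefore use only $n^{O(1)}$ steps, whichever actions are selected. □

## 5 Positive results for well-chosen actions

We now show that the bound on the number of actions in Theorem 9 has the right order. The designer writes a description of the group into the actions, $\ell$ bits at a time. This is an artificial way of helping the agent, and its purpose is to show where lower bounds must end.

**Theorem 13** *Let $\Gamma$ be a total computable map from binary strings to multiplication tables of finite groups. Suppose each $G\in\mathcal G$ is isomorphic to $\Gamma(x)$ for a string $x$ of length $H(G)=O(\log^3|G|)$. Let $\ell=\ell(G)$ be integers with $1\le\ell\le\frac12\log|G|$ for all large $G$. Then there is a selection with*
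$$|A_G|=O\big(\log|G|+H(G)/\ell\big)$$
*that is finitely learnable within $2^\ell(\log|G|)^{O(1)}$ steps.*

*Proof* Round $\ell$ down to a power of two, and work in $G=\Gamma(x)$. Double every bit of $x$, append the end marker $01$, pad with zeros, and cut the result into blocks of length $\ell$. Form a list of the following elements, in this order:

1. a sequence $b=(b_1,\dots,b_\ell)$ with distinct subproducts;
2. the element $(b^y)^{-1}$ for each block $y$;
3. a sequence of length $m(G)$ whose subproducts cover $G$;
4. fewer than $2\ell$ copies of $\lambda$, so that the total length $k$ is congruent to $\ell$ modulo $2\ell$.

The two sequences exist by Lemma 3, and we take the lexicographically first ones. The list is thus computable from $x$ and $\ell$, and $k=O(\log|G|+H(G)/\ell)$.

Given a list of length $k$, the algorithm $M$ takes $\ell$ to be the largest power of two dividing $k$. For each entry $g$ after the first $\ell$, it tests all words $b^yg$, and so reads one block. On reaching the end marker, it computes $\Gamma(x)$ and the list. If any of these operations fails, it halts. It always takes at most $k(\ell+1)2^\ell$ steps, and Lemma 7 completes the proof. □

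**Corollary 14** *For the class of all finite groups, the following hold.*

1. *For each $\delta\in(0,1)$, some selection with $O(d(G)\log|G|/\delta)$ actions is finitely learnable within $O(|G|^\delta)$ steps.*
2. *Some selection with $O(d(G)\log^2|G|/\log\log|G|)$ actions is finitely learnable within $(\log|G|)^{O(1)}$ steps.*

*Proof* Describe $G$ by its order, by $d=d(G)$, and by its position in the lexicographic list of isomorphism types of $d$-generated groups of that order. By Theorem 1, this takes $O(d\log^2|G|)$ bits, and $d\le\log|G|$. Apply Theorem 13 with $\ell=\lfloor\frac\delta2\log|G|\rfloor$ and with $\ell=\lceil\log\log|G|\rceil$, respectively. □

The limiting exponent $1/2$ in Theorem 11 is optimal as well. The proof combines Shanks's baby-step giant-step search with the elimination of wrong tables by sampling, as in [4].

**Proposition 15** *There is a selection for all finite groups, with $|A_G|\le23\log|G|$ for all large $G$, that is finitely learnable within $|G|^{1/2}(\log|G|)^{O(1)}$ steps.*

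*Proof* Let $m=m(G)$, and let $g$ be the first covering sequence from Lemma 3 in a canonical table of $G$. Use the list $(g_1,\dots,g_m,g_1^{-1},\dots,g_m^{-1})$. For $a\in G$, let $\operatorname{code}_G(a)$ be the first $y$ with $g^y=a$, and put
$$\nu_G(y,y')=\operatorname{code}_G(g^yg^{y'}).$$

The agent can evaluate $\nu_G(y,y')$ in $O(m2^{m/2})$ steps. From a fixed state, it executes every subproduct $p$ of the first half of $g$. It also executes $g^yg^{y'}q^{-1}$ for every subproduct $q$ of the second half. It returns after each word by using the inverses. The coincidences reveal all solutions of $pq=g^yg^{y'}$.

*Claim.* If $G_1\not\cong G_2$ and $m(G_1)=m(G_2)=m$, then $\nu_{G_1}$ and $\nu_{G_2}$ differ on at least a fraction $1/(40m^2)$ of their arguments.

*Proof of the claim.* Assume $|G_1|\ge|G_2|$. Let $f(a)$ be the subproduct in $G_2$ indexed by $\operatorname{code}_{G_1}(a)$. If the two functions agree on the codes of $a,a'\in G_1$, then
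$$f(aa')=f(a)f(a')\qquad\text{and}\qquad\operatorname{code}_{G_1}(aa')=\operatorname{code}_{G_2}(f(aa')).$$
Suppose they agree for more than $9/10$ of the pairs $(a,a')$. By the second equation, $f$ is injective on the set $U$ of the resulting products, and $|U|>\frac9{10}|G_1|$. Let $\varphi$ be the homomorphism from Theorem 2. If $\varphi(a)=\lambda$, then $f(ax)=f(x)$ for more than $2/3$ of all $x$. One such $x$ has $x,ax\in U$, so $a=\lambda$. Thus $\varphi$ is an isomorphism, a contradiction.

Hence the functions differ on at least $|G_1|^2/10$ of the $4^m$ arguments. Since $2^m\le2m|G_1|$, the claim follows. □ *Claim.*

By Theorem 1, there are $2^{O(m^3)}$ groups with a given $m$. A union bound shows that some set of $O(m^5)$ arguments separates every two of them. The agent finds such a set by exhaustive computation, evaluates $\nu_G$ on it, and outputs the matching group and its list. Lemma 7 now gives a selection with $22m+2$ actions and the stated number of steps. □

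## 6 Learning extensions of Abelian groups: a tight case

Finite Abelian groups and certain semi-direct products of two cyclic groups are efficiently learnable from their natural generators [3, Theorems 22 and 25]. One might expect the same for a semi-direct product of an Abelian group and a cyclic group.

Let $\mathcal B$ be the class of groups $B\rtimes C_4$, where $B$ is a finite Abelian group of exponent dividing 8. For this class we obtain matching bounds all the way down to efficient learning.

**Theorem 16** *Write $2^n$ for the order of a group in $\mathcal B$.*

1. *For all large $n$, if a strategy $(k,T)$-identifies every group of order $2^n$ in $\mathcal B$, where $T\ge1$, then $k\log(T+1)\ge n^2/700$.*
2. *For any integers $1\le\ell(n)\le n/2$, some selection for $\mathcal B$ with $O(n^2/\ell)$ actions is finitely learnable within $2^\ell n^{O(1)}$ steps.*
3. *Some selection for $\mathcal B$ with $O(n^2/\log n)$ actions is finitely and efficiently learnable. Every efficiently learnable selection uses $\Omega(n^2/\log n)$ actions on some group of order $2^n$, for all large $n$.*

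*Proof of 1.* Let $a=\lceil(n-2)/5\rceil$.

*Claim.* For large $n$, the class $\mathcal B$ contains at least $2^{a^2-2a-2}$ groups of order $2^n$.

*Proof of the claim.* Consider the local ring
$$\Lambda=\mathbb Z[x]/(8,\,4x,\,2x^2,\,x^3).$$
It has $2^6$ elements and maximal ideal $I=(2,x)$. We have $I^3=0$, and $I^2$ is an $\mathbb F_2$-space with basis $4,2x,x^2$. Since $(1+x)^4=1$ in $\Lambda$, each finite $\Lambda$-module $B$ gives a group $B\rtimes C_4\in\mathcal B$, with a fixed generator of $C_4$ acting as $1+x$.

Let $s=6a-(n-2)$, so that $a\le s\le a+4\le2a$. The space $I^2\Lambda^a\cong\mathbb F_2^{3a}$ has at least $2^{s(3a-s)}\ge2^{2a^2}$ subspaces $R$ of dimension $s$. Each is a submodule, and $|\Lambda^a/R|=2^{n-2}$.

An isomorphism $\Lambda^a/R\to\Lambda^a/R'$ lifts to an endomorphism $\psi$ of $\Lambda^a$. By Nakayama's lemma $\psi$ is onto, so it is bijective and $\psi(R)=R'$. As $I^3=0$, the restriction of $\psi$ to $I^2\Lambda^a$ depends only on its matrix modulo $I$. There are at most $2^{a^2}$ such matrices. We thus obtain at least $2^{a^2}$ non-isomorphic modules.

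Finally, the module can be recovered from the group and its projection onto $C_4$: it is the kernel, with conjugation by any preimage of the fixed generator. These groups are $(a+1)$-generated, so each has at most $4^{a+1}$ such projections. □ *Claim.*

We now count transcripts. Let $\Phi$ be the free group on $j$ letters. A generating tuple of length $j$ in $G=B\rtimes C_4$ gives surjections $\Phi\to G\to C_4$. Fix one of the at most $4^j$ possible composites, and let $W$ be its kernel. The kernel of $\Phi\to G$ lies between $W^8[W,W]$ and $W$.

By Schreier's lemma, $W$ is generated by at most $4j$ elements. Hence $|W:W^8[W,W]|\le2^{12j}$. Apply Lemma 6, with $h=12j$, to the normal subgroups of $\Phi$ between these two. The total number of transcripts is at most
$$\sum_{j\le k}4^j(T+1)^{24j}\le2(T+1)^{26k}.$$
With the claim, this yields
$$26k\log(T+1)\ge a^2-2a-3=n^2/25-O(n),$$
which proves Assertion 1.

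*Proof of 2.* A group in $\mathcal B$ is described by the orders of the cyclic factors of $B$ and the images of their generators under one automorphism. This takes $O(n^2)$ bits, so Theorem 13 applies.

*Proof of 3.* For the upper bound, take $\ell=\lceil\log n\rceil$ in Assertion 2. For the lower bound, let $k$ be the largest number of actions selected for a group of order $2^n$. We may assume $k\le n^2$. All elements have order at most 32, so an efficient learner uses $T=n^{O(1)}$ steps. Assertion 1 gives $k=\Omega(n^2/\log n)$. □

## 7 Conclusions

Learning a finite group environment can be hard because of the group itself. For $d$-generated groups, no choice of $o(d\log|G|)$ actions brings the worst-case cost below $|G|^{1/2-o(1)}$, while a sufficiently large constant times $d\log|G|$ actions achieves any prescribed positive exponent. The lower bound persists for groups with small exponent, short presentations and low-dimensional representations. Allowing a polynomial dependence on these parameters therefore does not remove it.

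For efficient learning, we determined the number of actions up to a constant factor for the class $\mathcal B$, but not for the general classes. For 2-generated groups it lies between $\Omega(\log|G|)$ and $O(\log^2|G|/\log\log|G|)$. For all finite groups it lies between $(1/8-o(1))\log^2|G|$ and $O(\log^3|G|/\log\log|G|)$. Proposition 8 allows the agent to extract all $\log Q$ bits that describe an action modulo $Z$. Showing that an efficient agent can extract far fewer would raise these lower bounds.
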